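\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\pen}{pen}
\title{A short proof of Kahn's oracle inequalities for projection
estimators in quantum homodyne tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum homodyne tomography estimates the state of a mode of light from
independent measurements. Kahn proved two oracle inequalities for penalized
projection estimators of this state, valid in any orthonormal basis with bounded
dual functions. One has a deterministic penalty. The other has a random penalty,
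built on empirical second moments. We give a short, self-contained proof of both,
with the stated constants. For the random penalty, we use neither Bernstein's
inequality nor a comparison between empirical and true second moments. We bound the
remainder pointwise by an integral of products whose means are at most one. The
argument also allows a smaller random penalty, and removes a restriction on the
models.
\end{abstract}

{\small\emph{Keywords:} quantum tomography, model selection, penalized projection
estimators, hard thresholding, oracle inequality, method of mixtures.\\
\emph{Mathematics Subject Classification:} 62G05, 81V80, 62P35.}

\section{Introduction}

A quantum state shows itself only through the random outcomes of measurements, so
that recovering it is a task for statistics. For a mode of light probed by homodyne
detection, the task is a non-parametric inverse problem. Each matrix entry of the
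state is the mean of a known bounded function of one observation. There are
infinitely many entries, and the data have to tell us which ones are worth
estimating.

Artiles, Gill and Gu\c{t}\u{a} \cite{AGG} proved the consistency of projection
estimators in this problem. Kahn \cite{Kahn} then selected the projection by
penalization, in the manner of Birg\'e and Massart \cite{Massart}. His main results
are two finite-sample oracle inequalities, Theorems 3.2 and 3.4 of \cite{Kahn} (in
the arXiv numbering), from which he derives his other results on projection
estimators. They are the subject of this paper. We do not discuss maximum likelihood
estimators, which he treats by applying a theorem of Massart.

The harder of the two inequalities has a random penalty. Its proof goes through an
ideal penalty, which involves the true second moments. Bernstein's inequality is
used once to compare the errors with the ideal penalty, and once more to compare the
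ideal penalty with the actual one. Both tail bounds are then integrated. Later work
on random thresholds for densities and Poisson intensities \cite{Bigot,RR,RRT} also
has these two stages. In tomography, Alquier, Meziani and Peyr\'e \cite{AMP} needed
only Hoeffding's inequality and a union bound, but for a different statement: a
bound in probability for soft thresholding at deterministic levels.

In this paper we do away with the ideal penalty, and with tail bounds altogether.
Outside a trivial case, the only probabilistic fact behind the random penalty is
that
\begin{equation}\label{product}
\E\prod_{k=1}^n\big[(1+\lambda Z_k)e^{-\lambda\mu}\big]
=\big[(1+\lambda\mu)e^{-\lambda\mu}\big]^n\le1
\qquad(|\lambda|<1)
\end{equation}
for independent variables $Z_k\in[-1,1]$ of mean $\mu$. The empirical second moment
appears by itself, when we expand the logarithm of the product.

This tool is borrowed. Such products, and their second-order lower bounds, underlie
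the exponential inequalities of \cite{FGL} and the betting approach to confidence
intervals \cite{WR}. Integrating over $\lambda$ is the method of mixtures
\cite{Robbins,PKL}. Keeping only a data-dependent window of the integral is done in
\cite{KvE}, and in Orabona's proof of an empirical law of the iterated logarithm
\cite{Orabona}, which is the closest argument we know. There, the ignorance of the
variance adds an iterated logarithm to the threshold, and Kahn's penalty has no such
term. Our contribution is to apply the mixture directly to the remainder of the
oracle inequality, with Lebesgue measure on the variance parameter. The scale of the
remainder and the length of the window are then proportional to the same random
variable, which cancels.

Section \ref{problem} fixes the setting. Section \ref{projection} proves the two
inequalities (Theorems \ref{deter} and \ref{random}) without appeal to any of the
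works above, and then recovers the polynomial rate for states of finite energy.
Section \ref{counter} applies the theorems to a photocounter.

\section{The mathematical problem}\label{problem}

The unknown is a density operator $\rho$ on $L^2(\mathbb R)$, that is, a positive
operator of trace one. Let $\rho_{j,k}$ be its entries in the Fock basis $(\psi_k)$
of normalized Hermite functions. We observe independent variables $Y_1,\dots,Y_n$ in
$\mathbb R\times[0,\pi]$, with density
\[
p_\rho(x,\phi)=\frac1\pi\sum_{j,k\ge0}\rho_{j,k}\,\psi_j(x)\psi_k(x)\,
e^{-\mathrm i(j-k)\phi}.
\]
The loss is the squared Hilbert--Schmidt norm. We write
$\Pn[g]=n^{-1}\sum_k g(Y_k)$ and $t_+=\max(t,0)$.

The proofs use only the following structure, which we assume throughout. The unknown
$\rho=\sum_i\rho_ie_i$ lies in a real Hilbert space with a countable orthonormal
basis $(e_i)_{i\in\I}$. The observations are independent and identically
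distributed. We know bounded, non-constant real functions $f_i$, the \emph{dual
functions}, such that
\[
\E[f_i(Y_1)]=\rho_i\qquad(i\in\I).
\]

\section{Projection estimators}\label{projection}

We first define the estimator, and bound its loss by the oracle term plus one
remainder for each coordinate. We then bound the mean of a remainder, for each of
the two penalties in turn.

\subsection{Aim of model selection}

Let $\hat\rho_i=\Pn[f_i]$, and let $\xi_i=\hat\rho_i-\rho_i$ be its error. A model
is a finite set $m\subset\I$. Its projection estimator is
$\hat\rho_m=\sum_{i\in m}\hat\rho_ie_i$, and its squared bias is
$d^2(\rho,m)=\sum_{i\notin m}\rho_i^2$. Our penalties are additive:
$\pen(m)=\sum_{i\in m}p_i$, where the real numbers $p_i$ may depend on the data.

Let $\M$ be any collection of models. As in \cite{Kahn}, the penalized projection
estimator is $\hat\rho^{(n)}=\hat\rho_{\hat m}$, where $\hat m$ is a measurable
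minimizer over $\M$, supposed to exist, of
\begin{equation}\label{crit}
\pen(m)-\sum_{i\in m}\hat\rho_i^2 .
\end{equation}
Fix $\epsilon>0$. We want to show that the excess over the oracle,
\begin{equation}\label{excess}
\Delta=\frac{\epsilon}{2+\epsilon}\norm{\hat\rho^{(n)}-\rho}^2
-\inf_{m\in\M}\Big\{\Big(1+\frac2\epsilon\Big)d^2(\rho,m)+2\pen(m)\Big\},
\end{equation}
satisfies $\E[\Delta_+]=O(1/n)$.

\subsection{Risk bounds}

The first lemma is the usual comparison step of model selection
\cite{Massart,Kahn,RR}, written in coordinates. The minimum in its statement is just
$p_i$, unless $p_i$ is negative.

\begin{lemma}\label{compare}
For every sample, $\Delta_+\le\sum_{i\in\I}r_i$, where
$r_i=\big((1+\epsilon)\xi_i^2-\min(p_i,2p_i)\big)_+$.
\end{lemma}

\begin{proof}
Let $c=\epsilon/(2+\epsilon)$ and $m\in\M$. For a family $(t_i)$, write
$\norm t_A^2=\sum_{i\in A}t_i^2$. We have
\begin{align*}
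c\norm\rho^2_{m\setminus\hat m}
&\le\norm{\hat\rho}^2_{m\setminus\hat m}
 +\tfrac\epsilon2\norm\xi^2_{m\setminus\hat m},\\
\norm{\hat\rho}^2_{m\setminus\hat m}
&\le\norm{\hat\rho}^2_{\hat m\setminus m}+\pen(m)-\pen(\hat m),\\
\norm{\hat\rho}^2_{\hat m\setminus m}
&\le c^{-1}\norm\rho^2_{\hat m\setminus m}
 +(1+\tfrac\epsilon2)\norm\xi^2_{\hat m\setminus m}.
\end{align*}
The middle line says that $\hat m$ minimizes \eqref{crit}, and the other two come
from $(a+b)^2\le a^2/c+b^2/(1-c)$. The loss equals
$\norm\xi^2_{\hat m}+\norm\rho^2_{m\setminus\hat m}
+\norm\rho^2_{\I\setminus(m\cup\hat m)}$. Since $c\le\epsilon/2$ and $c\le c^{-1}$,
adding the three lines gives
\[
c\norm{\hat\rho^{(n)}-\rho}^2-c^{-1}d^2(\rho,m)-2\pen(m)
\le(1+\epsilon)\norm\xi^2_{m\cup\hat m}-\pen(m)-\pen(\hat m).
\]
On the right, $p_i$ is subtracted once or twice for each $i\in m\cup\hat m$. So that
side is at most $\sum_ir_i$, whatever $m$.
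\end{proof}

The second lemma takes the place of the integration of tail bounds.

\begin{lemma}\label{pointwise}
Let $x\ge1$, $w>0$ and $\lambda=\sqrt{2x/w}$. For every real $s$,
\[
(s^2-2xw)_+\le2w\,e^{\lambda|s|-2x}.
\]
\end{lemma}

\begin{proof}
Let $t=|s|/\sqrt{2xw}$. By Bernoulli's inequality and $t\le e^{t-1}$, we have
$x(t^2-1)\le t^{2x}\le e^{2x(t-1)}$. Multiply by $2w$.
\end{proof}

In the next two subsections, $Z_1,\dots,Z_n$ are independent variables in $[-1,1]$
with common mean $\mu$, and $S=\sum_k(Z_k-\mu)$. In particular $|S|\le2n$ and
$\E[S^2]\le n$.

\subsection{Deterministic penalty}

\begin{theorem}[{\cite[Theorem 3.2]{Kahn}}]\label{deter}
Let $M_i=\sup f_i-\inf f_i$, and let $(x_i)$ be positive numbers with
$\sum_ie^{-x_i}=\sigma<\infty$. Take
\[
p_i=(1+\epsilon)\Big(\ln M_i+\frac{x_i}2\Big)\frac{M_i^2}n .
\]
Then $\E[\Delta_+]\le(1+\epsilon)\sigma/n$. In particular,
\[
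\frac\epsilon{2+\epsilon}\,\E\norm{\hat\rho^{(n)}-\rho}^2
\le\inf_{m\in\M}\Big\{\Big(1+\frac2\epsilon\Big)d^2(\rho,m)+2\pen(m)\Big\}
+\frac{(1+\epsilon)\sigma}n .
\]
\end{theorem}

\begin{proof}
Fix $i$. Put $Z_k=2(f_i(Y_k)-\inf f_i)/M_i-1$ and $z=2\ln M_i+x_i$. Then
\[
r_i=\frac{(1+\epsilon)M_i^2}{4n^2}\,R,
\qquad R=\big(S^2-2n\min(z,2z)\big)_+ .
\]
It is enough to show that $\E[R]\le4ne^{-z}$, for then
$\E[r_i]\le(1+\epsilon)e^{-x_i}/n$, and Lemma \ref{compare} concludes.

If $z\le1$, then $\E[R]\le n+4n(-z)_+\le4ne^{-z}$. If $z>1$, we use Hoeffding's
bound $\E e^{\lambda(Z_k-\mu)}\le e^{\lambda^2/2}$ \cite{Hoeffding}. (The logarithm
of the left side vanishes at $0$ with its derivative, and its second derivative is
the variance of a law on $[-1,1]$, hence at most $1$.) Lemma \ref{pointwise}, with
$x=z$ and $w=n$, gives
\[
\E[R]\le2ne^{-2z}\,\E\big[e^{\lambda S}+e^{-\lambda S}\big]
\le4ne^{-2z+n\lambda^2/2}=4ne^{-z}.\qedhere
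\]
\end{proof}

\subsection{Random penalty}

We would now like to take for $w$ an empirical quantity $W$. Since \eqref{product}
requires a deterministic $\lambda$, we average over the values of $w$ just below
$W$.

\begin{lemma}\label{key}
Let $x\ge1$ and $\delta\in(0,1)$. Put $U=\sum_kZ_k^2$ and
$W=(U+x/\delta)/(1-\delta)$. Then
\[
\E\big[(S^2-2xW)_+\big]\le\frac{16\,n\,e^{-x}}{\delta^2(1-\delta)} .
\]
\end{lemma}

\begin{proof}
We have $W\ge4x$. If $x\ge n$, then $2xW\ge8n^2\ge S^2$ and there is nothing to
prove. Otherwise $W\le B:=2n/(\delta(1-\delta))$, so that the random window
$J=[(1-\delta/2)W,\,W]$ lies in the fixed interval $(2x,B]$. For $w$ in the latter
interval, put $\lambda=\sqrt{2x/w}<1$ and
\[
L_w=e^{-n\lambda\mu}\prod_{k=1}^n(1+\lambda Z_k)
+e^{n\lambda\mu}\prod_{k=1}^n(1-\lambda Z_k).
\]
Then $L_w\ge0$, and $\E[L_w]\le2$ by \eqref{product}.

Fix the sample, and let $w\in J$. We have
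$\lambda w\le\sqrt{2xW}\le\delta W/2+x/\delta$, hence
\[
(1-\lambda)w\ge(1-\delta)W-x/\delta=U.
\]
The power series of the logarithm shows that
$\ln(1+u)\ge u-u^2/(2(1-\lambda))$ for $|u|\le\lambda$. Keeping the term of $L_w$
that matches the sign of $S$, we get
\[
\ln L_w\ge\lambda|S|-\frac{\lambda^2U}{2(1-\lambda)}
\ge\lambda|S|-\frac{\lambda^2w}2=\lambda|S|-x .
\]
As $w\le W$, Lemma \ref{pointwise} now yields
\[
(S^2-2xW)_+\le2We^{-x}L_w\qquad\text{for all }w\in J.
\]
Average this over $J$, whose length is $\delta W/2$. The factor $W$ cancels:
\[
(S^2-2xW)_+\le\frac{4e^{-x}}\delta\int_JL_w\,dw
\le\frac{4e^{-x}}\delta\int_{2x}^BL_w\,dw .
\]
The mean of the right side is at most $8Be^{-x}/\delta$, which is the stated bound.
\end{proof}

Only a change of scale is left.

\begin{theorem}\label{random}
Let $(y_i)$ be positive numbers with $\sum_ie^{-y_i}=\sigma<\infty$. Let
$x_i=2\ln\norm{f_i}_\infty+y_i$ and $\delta\in(0,1)$. Suppose that the $p_i$ are
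non-negative and that, whenever $x_i>1$,
\begin{equation}\label{lower}
p_i\ge\frac{1+\epsilon}n\,\frac{2x_i}{1-\delta}
\Big(\Pn[f_i^2]+\frac{\norm{f_i}_\infty^2\,x_i}{\delta n}\Big).
\end{equation}
Then, with $C=16(1+\epsilon)/(\delta^2(1-\delta))$,
\[
\E\bigg[\bigg(\frac\epsilon{2+\epsilon}\norm{\hat\rho^{(n)}-\rho}^2
-\inf_{m\in\M}\Big\{\Big(1+\frac2\epsilon\Big)d^2(\rho,m)+2\pen(m)\Big\}
\bigg)_{\!+}\bigg]\le\frac{C\sigma}n .
\]
\end{theorem}

\textbf{Remark:} This contains Theorem 3.4 of \cite{Kahn}. The penalty there is
\begin{equation}\label{kahnpen}
p_i=\frac{1+\epsilon}n\Bigg(\sqrt{\frac{2x_i}{1-\delta}
\Big(\Pn[f_i^2]+\Big(\frac13+\frac1\delta\Big)
\frac{\norm{f_i}_\infty^2\,x_i}n\Big)}
+\frac{\norm{f_i}_\infty\,x_i}{3\sqrt n}\Bigg)^2,
\end{equation}
and deleting the two terms with denominator $3$ leaves \eqref{lower}. The constant
$C$ is not specified there, and the one given by the proof also depends on
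$\epsilon$ and $\delta$. Finally, the infimum there runs over the subcollection
$\M_n$ of models in which all $x_i\le n$. If $\hat m$ is chosen in $\M_n$, apply our
statement to $\M_n$. If it is chosen in $\M$, restricting the infimum to $\M_n$ can
only decrease the left side.

\begin{proof}
By Lemma \ref{compare}, it is enough to show that $\E[r_i]\le Ce^{-y_i}/n$. Put
$Z_k=f_i(Y_k)/\norm{f_i}_\infty$, so that $\xi_i^2=e^{x_i-y_i}S^2/n^2$. If
$x_i\le1$, then
$\E[r_i]\le(1+\epsilon)\E[\xi_i^2]\le(1+\epsilon)e^{1-y_i}/n$, which suffices. If
$x_i>1$, define $W$ as in Lemma \ref{key}, with $x=x_i$. Condition \eqref{lower}
gives
\[
r_i\le\frac{(1+\epsilon)e^{x_i-y_i}}{n^2}\,(S^2-2x_iW)_+,
\]
and that lemma ends the proof.
\end{proof}

\textbf{Remark:} When $\M$ consists of all finite sets, minimizing \eqref{crit} is
hard thresholding: we keep $\hat\rho_i$ if $\hat\rho_i^2>p_i$. Both theorems hold
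for this rule even if it keeps infinitely many coordinates. Indeed, we may apply
Lemma \ref{compare} to the subsets of a finite set $\I_0$, and let $\I_0$ increase
to $\I$.

\subsection{Application to the photon basis}\label{photon}

For completeness, we recall how Kahn obtains a rate from Theorem \ref{deter}. This
requires one published fact \cite{AGG}. There are bounded real functions $f_{j,k}$,
the pattern functions, such that for every state and every $N\ge1$, writing
$Y_1=(X,\Phi)$,
\begin{equation}\label{pattern}
\rho_{j,k}=\E\big[f_{j,k}(X)e^{\mathrm i(j-k)\Phi}\big],
\qquad\sum_{j,k=0}^N\norm{f_{j,k}}_\infty^2\le C_0N^{7/3},
\end{equation}
where $C_0$ is an absolute constant.

We use the real orthonormal coordinates $\rho_{j,j}$,
$\sqrt2\operatorname{Re}\rho_{j,k}$ for $j<k$, and
$\sqrt2\operatorname{Im}\rho_{j,k}$ for $j>k$. Their dual functions have ranges
$M_{j,k}\le2\sqrt2\norm{f_{j,k}}_\infty$. Take the summable weights
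$e^{-x_{j,k}}=(j+2)^{-2}(k+2)^{-2}$, and let $\hat\rho^{(n)}$ be the
hard-thresholding estimator of Theorem \ref{deter}. Below, $C_\epsilon$ denotes
constants depending only on $\epsilon$.

Suppose that the mean number of photons $\sum_jj\rho_{j,j}$ is at most $H$, with
$H\ge1$. Let $m_N=\{(j,k):j,k<N\}$, with $N\ge2$. Positivity gives
$|\rho_{j,k}|^2\le\rho_{j,j}\rho_{k,k}$. Together with \eqref{pattern}, this yields
\[
d^2(\rho,m_N)\le2\sum_{j\ge N}\rho_{j,j}\le\frac{2H}N,
\qquad\pen(m_N)\le C_\epsilon\frac{N^{7/3}\ln N}n .
\]
For $n\ge2$, the choice $N=\lceil(Hn)^{3/10}\rceil$ gives
\[
\E\norm{\hat\rho^{(n)}-\rho}^2\le C_\epsilon H^{7/10}n^{-3/10}\ln(Hn).
\]
The estimator does not depend on $H$.

\section{Calibration of a photocounter}\label{counter}

In Section 5 of \cite{Kahn}, the observations lie in $\mathbb N\times\mathbb R$ and
have density $p(l,x)=\sum_kb_k^2P_l^k\psi_k(x)^2$. The numbers $b_k^2>0$ are known
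and sum to one. Each $(P_l^k)_{l\ge0}$ is an unknown probability vector. The loss is
$\sum_{i,k}a_k^2(\hat P_i^k-P_i^k)^2$, for weights $a_k>0$ with $\sum_ka_k^2=1$.

Applying \eqref{pattern} to the projector on $\psi_j$ shows that
$\int f_{k,k}\psi_j^2=\mathbf 1_{j=k}$. Hence the bounded function
\[
g_{i,k}(l,x)=\frac{a_k}{b_k^2}f_{k,k}(x)\mathbf 1_{l=i}
\]
has mean $a_kP_i^k$. The same identity gives $\inf f_{k,k}\le0\le\sup f_{k,k}$, so
that the range of $g_{i,k}$ is $M_{i,k}=a_kb_k^{-2}(\sup f_{k,k}-\inf f_{k,k})$.

We are thus in the setting of Section \ref{problem}, with unknown
$(a_kP_i^k)\in\ell^2(\mathbb N^2)$ and dual functions $g_{i,k}$. Theorems
\ref{deter} and \ref{random} give the two oracle inequalities for projection
estimators in that section of \cite{Kahn}. The random penalty used there is twice
\eqref{kahnpen}, which \eqref{lower} allows.

\end{document}
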